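\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\mpr}{\mu_{\mathrm{pr}}}
\newcommand{\mtar}{\mu_{\mathrm{tar}}}
\newcommand{\mrto}{\mu_{\mathrm{RTO}}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Sobs}{S_{\mathrm{obs}}}
\newcommand{\uref}{u_{\mathrm{ref}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A translation argument for optimization-based sampling\\ on function space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomize-then-optimize (RTO) generates proposals for a Bayesian inverse problem by solving a nonlinear equation whose right-hand side is drawn from the prior. Bardsley, Cui, Marzouk, and Wang showed that, under a bi-Lipschitz condition, the law of these proposals on function space is equivalent to the Gaussian prior. This paper gives a short proof of their theorem. Averaging over translations shows that a set is null for the prior exactly when almost all of its slices by a family of parallel finite-dimensional planes have zero volume. The RTO mapping is bi-Lipschitz on each plane, so it preserves this property. The proof uses no conditional distributions, independence, Jacobians, or change-of-variables formula. It applies unchanged to any prior that is quasi-invariant under translations along the planes.
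\end{abstract}

\section{Introduction}\label{sec:intro}

In many Bayesian inverse problems the unknown is a function, and the posterior is specified by its density with respect to a Gaussian prior on a Hilbert space \cite{Stuart}. Measures on such a space are often mutually singular. A Metropolis--Hastings (MH) sampler is therefore useful there only if its proposal satisfies an absolute continuity condition \cite{CRSW,Tierney}.

Randomize-then-optimize (RTO) \cite{RTO} builds an independence proposal by applying a nonlinear transformation to Gaussian samples. Bardsley, Cui, Marzouk, and Wang \cite{BCMW} formulated the method on function space. Their main theorem \cite[Section~4.3]{BCMW} states that the proposal measure is equivalent to the prior when the reduced, finite-dimensional RTO maps are bi-Lipschitz. They prove it by computing a density. They disintegrate the proposal measure using regular conditional probabilities, identify the conditionals through the independence of two Gaussian components, change variables in each conditional, and reassemble the result. Equivalence then follows because the Jacobian determinant is nonzero almost everywhere.

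Densities are also the basis of the general theory of nonlinear transformations of Gaussian measures, due to Ramer \cite{Ramer} and Kusuoka \cite{Kusuoka}; see \cite[Section~6.6]{Bogachev}. Recent versions for normalizing flows, \cite[Theorem~2.3]{ZLJZ} and \cite[Lemma~2.1]{ZJZ}, assume differentiability and a spectral condition, and they involve Fredholm determinants. Short arguments are available when the displacement depends on only finitely many linear functionals of the input \cite{BHH,lazy}. These do not cover RTO, whose displacement depends on the whole input through the forward model.

This paper compares the null sets of the two measures directly. In Section~\ref{sec:background} we describe the RTO mapping and prove the two elementary facts that we need. In Section~\ref{sec:proof} we join them by one application of Tonelli's theorem, which gives the main theorem of \cite{BCMW} and its consequence for MH. The averaging device is classical. It is the standard way to show that a quasi-invariant measure on a locally compact group is equivalent to Haar measure (see \cite{Mackey}, and \cite{Mizumachi} for averaging over group actions). Related ideas appear in Phelps's work on Gaussian null sets \cite{Phelps}, and in ergodic theory, where orbit-preserving maps are studied through the Haar measure on each orbit \cite{CLM}. Our contribution is the observation that this device replaces both the decomposition of the prior and the density calculation for RTO.

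\section{Background}\label{sec:background}

We first recall the setting of \cite[Section~4]{BCMW}, and then record two facts about null sets.

\subsection{Target distribution}

Let $\cH$ be a real separable Hilbert space with prior $\mpr=\N(0,\Gpr)$, where $\Gpr$ is self-adjoint, positive definite, and trace class. A nonzero prior mean is removed by translating the parameter. Given a forward model $F:\cH\to\R^m$, data $y\in\R^m$, and a noise covariance $\Sobs\Sobs^\top$ with $\Sobs$ invertible, the target measure is defined by
\[
\frac{\dd\mtar}{\dd\mpr}(z)\propto\exp\Big(-\frac12\big\|\Sobs^{-1}(F(z)-y)\big\|^2\Big).
\]
In \cite{BCMW} the forward model is continuously differentiable. We assume only that it is continuous and, so that RTO can be set up, that it has a Fr\'echet derivative at one reference point $\uref$.

\subsection{The RTO mapping}

Let $\lambda_1,\dots,\lambda_r>0$ be the retained singular values of $\Sobs^{-1}\nabla F(\uref)\Gpr^{1/2}$, with orthonormal left and right singular vectors $\psi_i\in\R^m$ and $\phi_i\in\cH$. We take $r\ge1$, since for $r=0$ the proposal is the prior itself. Set $\Lambda=\operatorname{diag}(\lambda_i)$, $\Psi=[\psi_1,\dots,\psi_r]$, and
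\[
\chi_i=\Gpr^{1/2}\phi_i=\Gpr\, g_i,\qquad\text{where}\quad g_i=\lambda_i^{-1}\nabla F(\uref)^*\Sobs^{-\top}\psi_i\in\cH .
\]
Define bounded linear maps $X:\R^r\to\cH$ and $R:\cH\to\R^r$ by $Xa=\sum_i a_i\chi_i$ and $(Rz)_i=\langle z,g_i\rangle$. The latter is the Cameron--Martin pairing of $z$ with $\chi_i$ used in \cite{BCMW}. Since $\langle\chi_j,g_i\rangle=\langle\phi_j,\phi_i\rangle$, we have $RX=\I$. Thus
\[
W=\operatorname{span}\{\chi_1,\dots,\chi_r\}\qquad\text{and}\qquad W^\perp=\ker R
\]
are complementary. Each $z\in\cH$ is uniquely $Xa+b$ with $a\in\R^r$ and $b\in W^\perp$, and both $a=Rz$ and $b=z-XRz$ are continuous in $z$. Define a continuous map $T:\cH\to\cH$ by
\begin{align*}
T(Xa+b)&=X\,\Theta(a;b)+b,\\
\Theta(a;b)&=(\Lambda^2+\I)^{-1/2}\Big[a+\Lambda\Psi^\top\Sobs^{-1}\big(F(Xa+b)-y\big)\Big].
\end{align*}
RTO draws $\zeta$ from the prior and proposes the solution $u$ of
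\begin{equation}\label{eq:rto}
T(u)=\zeta .
\end{equation}

\subsection{Two facts about null sets}\label{sec:facts}

Both facts are standard. The first is the simplest case of the Cameron--Martin theorem \cite{CM}.

\medskip\noindent
\textbf{(A)} \emph{If $A\subset\cH$ is Borel and $w\in W$, then $\mpr(A-w)=0$ if and only if $\mpr(A)=0$.}

\smallskip\noindent
Indeed, write $w=\Gpr g$ and put $\rho_w(z)=\exp(\langle z,g\rangle-\frac12\langle w,g\rangle)>0$. For every $t\in\cH$,
\[
\int e^{\langle z,t\rangle}\rho_w(z)\,\mpr(\dd z)
=e^{\frac12\langle\Gpr(t+g),\,t+g\rangle-\frac12\langle w,g\rangle}
=e^{\langle w,t\rangle+\frac12\langle\Gpr t,\,t\rangle}.
\]
Hence $\rho_w\,\mpr=\N(w,\Gpr)$, that is, $\mpr(A-w)=\int_A\rho_w\,\dd\mpr$.

\medskip\noindent
\textbf{(B)} \emph{If $E\subset\R^r$ is Lebesgue null and $f:E\to\R^r$ is Lipschitz, then $f(E)$ is Lebesgue null.}

\smallskip\noindent
Indeed, let $L$ be a Lipschitz constant in the maximum norm, and cover $E$ by cubes $Q_j$ of total volume at most $\varepsilon$. Each $f(E\cap Q_j)$ lies in a cube with $L$ times the side of $Q_j$, and these cubes have total volume at most $L^r\varepsilon$.

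\section{Well-definedness of RTO by translation}\label{sec:proof}

We now prove the main theorem of \cite{BCMW}. In its statement the Lipschitz constants may depend on $b$ in any way, and each inverse is taken on the range of the corresponding map.

\begin{theorem}[Bardsley, Cui, Marzouk, and Wang]\label{thm:main}
Let $\zeta$ have law $\mpr$, and let $\mrto$ be the law of the random variable $u$ defined by \eqref{eq:rto}. Assume that, for every $b\in W^\perp$, the map
\begin{equation}\label{eq:hyp}
\R^r\ni a\longmapsto a+\Lambda\Psi^\top\Sobs^{-1}F(Xa+b)
\end{equation}
is Lipschitz and injective, with a Lipschitz inverse. Then $\mrto$ and $\mpr$ are equivalent.
\end{theorem}

\begin{proof}
The map $\Theta(\,\cdot\,;b)$ is \eqref{eq:hyp} followed by an invertible affine map. So $T$ is a bi-Lipschitz map of each plane $x+W$ into itself, and in particular $T$ is injective.

For a Borel set $A\subset\cH$, let $A_x=A\cap(x+W)$, and let $|A_x|=\int_{\R^r}\mathbf 1_A(x+Xa)\,\dd a$ be the volume of this slice. By Tonelli's theorem,
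\begin{equation}\label{eq:average}
\int_{\cH}|A_x|\,\mpr(\dd x)=\int_{\R^r}\mpr(A-Xa)\,\dd a .
\end{equation}
By (A), the integrand on the right is identically zero if $\mpr(A)=0$, and everywhere positive otherwise. Hence
\begin{equation}\label{eq:test}
\mpr(A)=0\quad\Longleftrightarrow\quad |A_x|=0\ \text{ for $\mpr$-almost every }x .
\end{equation}

Let $K\subset\cH$ be compact. Then $T(K)$ is compact, and its slices are the sets $T(K_x)$. By (B), applied to $T|_{K_x}$ and to its inverse, $K_x$ has zero volume if and only if $T(K_x)$ does. So by \eqref{eq:test}, $\mpr(K)=0$ if and only if $\mpr(T(K))=0$. Since $T$ is injective,
\[
\mpr(T(K))=\mathbb P\big(T(u)\in T(K)\big)=\mathbb P(u\in K)=\mrto(K).
\]
Thus $\mpr$ and $\mrto$ vanish on the same compact sets. This proves the theorem, because for a finite Borel measure on a complete separable metric space, the measure of a Borel set is the supremum of the measures of its compact subsets \cite[Theorem~17.11]{Kechris}.
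\end{proof}

\begin{remark}\label{rem:borel}
Continuity of $F$ served only to make $T(K)$ compact, and Borel measurability is enough. By Lusin's theorem \cite[Theorem~17.12]{Kechris} for the finite measure $\mpr+\mrto$, every Borel set is then, up to a set that is null for both measures, a countable union of compact sets $K$ with $T|_K$ continuous. The proof applies to each such $K$.
\end{remark}

The second theorem of \cite[Section~4.3]{BCMW} follows by the usual argument for independence samplers, as it does there.

\begin{theorem}\label{thm:mh}
Under the assumptions of Theorem~\ref{thm:main}, let $\mtar$ be any probability measure equivalent to $\mpr$. Then MH with target $\mtar$ and independence proposal $\mrto$ has an acceptance probability that is positive $\mpr\times\mpr$-almost surely.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\omega=\dd\mtar/\dd\mrto$ exists and satisfies $0<\omega<\infty$ $\mpr$-almost surely. The measures $\mtar(\dd z)\,\mrto(\dd z')$ and $\mtar(\dd z')\,\mrto(\dd z)$ have densities $\omega(z)$ and $\omega(z')$ with respect to $\mrto\times\mrto$. They are therefore equivalent, and the acceptance probability $\min\{1,\omega(z')/\omega(z)\}$ is almost surely positive.
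\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} treats the prior and the nonlinearity separately. The prior enters only through constant shifts, in (A). The nonlinearity enters only through a covering by cubes, in (B). Identity \eqref{eq:average} connects the two, and takes the place of the disintegration, independence, and reassembly steps in \cite{BCMW}. Since volumes are only tested for being zero, there is no change of variables to justify and no determinant whose nonvanishing must be checked. Working with compact sets means that the proof never uses the surjectivity of $T$ or the measurability of its inverse.

Two extensions need no new argument. First, for a fixed map $T$, the prior can be any Borel probability measure that satisfies (A). One example is a scale mixture of the measures $\N(0,s\Gpr)$, $s>0$, under which the components in $W$ and $W^\perp$ are in general dependent. Second, (B) extends to locally Lipschitz maps by a countable covering, so the maps \eqref{eq:hyp} and their inverses need only be locally Lipschitz, provided that $u$ is defined.

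Like the original statement, Theorem~\ref{thm:main} takes the random variable $u$ as given and asserts only equivalence. Appendix~\ref{sec:app}, which is not used above, verifies that $u$ exists and recovers the density that appears within the proof in \cite{BCMW}.

\appendix

\section{Solvability and the RTO density}\label{sec:app}

Here we adopt the smoothness assumption of \cite{BCMW}, and write $\nabla\Theta$ for the Jacobian with respect to $a$.

\begin{proposition}
Let $F$ be continuously differentiable, and let the maps \eqref{eq:hyp} be as in Theorem~\ref{thm:main}. Then $T$ is a homeomorphism of $\cH$, so that $u=T^{-1}(\zeta)$ is a random variable, and
\[
\frac{\dd\mrto}{\dd\mpr}(Xa+b)=|\det\nabla\Theta(a;b)|\,\exp\Big(\frac12\|a\|^2-\frac12\|\Theta(a;b)\|^2\Big).
\]
\end{proposition}

\begin{proof}
Fix $b\in W^\perp$ and $c\in\R^r$. For some $\kappa>0$ we have $\|\Theta(a;b)-\Theta(a';b)\|\ge\kappa\|a-a'\|$ for all $a,a'$. Hence $\nabla\Theta$ is invertible everywhere, and the objective $\|\Theta(a;b)-c\|^2$ tends to infinity with $\|a\|$. At a minimizer, $\nabla\Theta^\top(\Theta-c)=0$, so $\Theta=c$. Thus $T$ is bijective. In the coordinates $(a,b)$ its derivative is block triangular with invertible diagonal blocks $\nabla\Theta$ and $\I$, so $T^{-1}$ is continuous by the inverse function theorem.

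Let $M(A)$ be the common value in \eqref{eq:average}, and let $p(z)=(2\pi)^{-r/2}e^{-\|Rz\|^2/2}$. By the right side of \eqref{eq:average} and the proof of (A), the measure $M$ has density
\[
\int_{\R^r}\rho_{Xa}(z)\,\dd a=\int_{\R^r}e^{a^\top Rz-\|a\|^2/2}\,\dd a=\frac1{p(z)}
\]
with respect to $\mpr$, so $\mpr=p\,M$. By the left side, $M$ is an average of Lebesgue measures on the planes $x+W$. The classical change-of-variables formula on each plane gives
\[
\mrto(A)=\int_{T(A)}p\,\dd M=\int_A(p\circ T)\,|\det\nabla\Theta|\,\dd M=\int_A\frac{p\circ T}{p}\,|\det\nabla\Theta|\,\dd\mpr .
\]
Since $RT(Xa+b)=\Theta(a;b)$, this is the stated formula.
\end{proof}

\begin{remark}
The random variable $u$ also exists when $F$ is only Borel. The range of the bi-Lipschitz map $\Theta(\,\cdot\,;b)$ is complete, hence closed. It is open because a continuous injection $\R^r\to\R^r$ is an open map (Brouwer's invariance of domain). So the range is $\R^r$, and $T$ is a Borel bijection of $\cH$. A Borel bijection between complete separable metric spaces has a Borel inverse \cite[Corollary~15.2]{Kechris}.
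\end{remark}

\end{document}
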